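# Solving the Drift Control Problem to High Accuracy Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

We study the average cost Brownian drift control problem, in which a controller steers a reflected Brownian motion on an interval by choosing among finitely many drift rates and pays a fixed cost for each change. We show that computing the optimal average cost is PSPACE-complete when the set of rates is part of the input and the data and the required accuracy are written in binary. Hardness holds even if the variance, the buffer size and the delay, idling and rejection costs all equal one, capacity is free, and the changeover costs satisfy the triangle inequality and lie within an arbitrarily small fixed percentage of proportional costs. Under the same restrictions we construct instances with $6n+4$ rates in which every control band policy within $2^{-Cn}$ of optimal, for a constant $C$, has at least $2^{n-1}$ bands. Thus the one band per rate structure known for proportional changeover costs fails for nearly proportional costs, and no rule for refining a discretization can always keep it small at high accuracy. The proofs use a self-similar system of tangent parabolas, which lets a policy write a string of bits into the workload and read it back.

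*Keywords and phrases:* Diffusion process, drift control, optimal switching, control band policy, computational complexity.

## 1. Introduction.

A plant that builds to order can run at any of several capacity levels, and each move from one level to another has a cost. Its manager weighs these changeover costs against the costs of capacity, of delaying orders, of idling when there is no work and of turning orders away when the backlog is full. Ormeci Matoglu and Vande Vate (2011) model the backlog as a reflected Brownian motion with a controlled drift and seek to minimize the long-run average cost. They restrict changeovers to a finite set $\mathcal S$ of workload levels and solve the restricted problem as a linear program.

Ormeci Matoglu, Vande Vate and Wang (2015) prove strong duality for the unrestricted problem. Since a fine uniform grid makes the linear program large, they develop a column generation scheme that adds only promising points to $\mathcal S$. In their examples, with three to eight rates, a few dozen points nearly close the duality gap, and the resulting policies have one control band for each rate. Vande Vate (2021) proves that there is an optimal policy of this form when the changeover costs are proportional and the processing costs satisfy mild conditions, and derives a much faster procedure for that case.

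These results raise two questions about general changeover costs. Does a small set $\mathcal S$ always suffice for high accuracy? And can any method compute the optimal cost to within $\epsilon$ in time polynomial in the length of the data and $\log(1/\epsilon)$? The problem has a single continuous state variable, constant coefficients and a linear delay cost, so one might expect both answers to be yes. In this paper we show that the first answer is no, and that the second is no unless P = PSPACE.

Earlier work on related models mostly establishes simple structure. Problems with two rates or regimes are treated by Rath (1977), Chernoff and Petkau (1978), Bayraktar and Egami (2010) and Ormeci Matoglu, Vande Vate and Yu (2019). Ata, Harrison and Shepp (2005) and Miao (2026) obtain explicit or ordered policies when changes are free. Lu and Serfozo (1984) prove that monotone hysteretic policies are optimal for an M/M/1 queue under submodularity assumptions on the costs.

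Known hardness results draw on features that drift control lacks. Papadimitriou and Tsitsiklis (1999) use networks with many customer classes. Halman et al. (2009) prove #P-hardness for a single-item inventory problem whose demand distributions are part of the input. Brázdil et al. (2010, 2012) prove hardness results for one-counter Markov decision processes, in which the counter can be moved deterministically. The closest result we know is that of Fearnley, Ibsen-Jensen and Savani (2020). They show that one-clock priced timed games can require exponentially many change points and are PSPACE-hard. Like them, we encode truth assignments in the position of one real variable. Their construction uses two opposing players, whereas here there is one controller and the position is driven by nondegenerate noise. Using chance in place of a universal quantifier goes back to Papadimitriou (1985).

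Our contributions are: (1) We prove that high accuracy drift control is PSPACE-hard, even for nearly proportional changeover costs. To our knowledge no hardness result was known for this problem. (2) We give a polynomial space algorithm for all rational instances, so the classification is exact. (3) We prove, with no complexity assumption, that nearly optimal policies can require exponentially many changeover levels.

In §2 we describe the model and in §3 we state the results. In §4 we construct a system of tangent parabolas, and in §5 we use it to evaluate a quantified Boolean formula. In §6 we turn the parabolas into relative value functions for a drift control problem and prove the lower bounds. In §7 we give the algorithm.

## 2. The Brownian drift control problem.

Let $B$ be a standard Brownian motion with respect to a filtration $\{\mathcal F_t\}$ and let $\Lambda$ be a finite set of drift rates. A *policy* $\Phi=\{(T_i,u_i):i\ge0\}$ consists of stopping times $0=T_0\le T_1\le\cdots$, possibly infinite, with $T_i\to\infty$, and $\mathcal F_{T_i}$-measurable rates $u_i\in\Lambda$ with $u_i\neq u_{i-1}$. Here $u_0$ is the initial rate, and $\mu(t)=u_i$ for $T_i\le t<T_{i+1}$. The workload is

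$$X(T)=X(0)+\int_0^T\mu(t)\,dt+\sigma B(T)+A(T)-R(T),$$

where $A$ and $R$ are the minimal nondecreasing processes that keep $X$ in $[0,\Theta]$. The cost incurred by time $T$ is

$$\mathcal C(T)=\int_0^T\big(c(\mu(t))+hX(t)\big)dt+UA(T)+MR(T)+\sum_{i\ge1:\,T_i\le T}K(u_{i-1},u_i),$$

where $K(u,v)>0$ for $u\ne v$ and $K(u,u)=0$. We write $\mathrm{AC}(\Phi)=\limsup_{T\to\infty}\mathbb E[\mathcal C(T)]/T$ and $\gamma^*=\inf_\Phi \mathrm{AC}(\Phi)$. All our bounds hold for every initial state, and Lemma 7.1 shows that $\gamma^*$ does not depend on that state.

An *instance* lists $\sigma^2,\Theta,h,U,M,\Lambda,c$ and $K$ as rational numbers in binary. A *control band* is a rate together with an interval. A *control band policy* keeps the rate of its current band until $X$ reaches an endpoint of the interval, and then moves to another band. In the *$\mathcal S$-restricted problem* the rate may change only when $X\in\mathcal S$.

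*Observation 1.* As in the linear program of Ormeci Matoglu, Vande Vate and Wang (2015), we allow several changes at one instant. This is immaterial when $K$ satisfies the triangle inequality. In general it means that we may replace $K(u,v)$ by its *closure*, the cost of a cheapest sequence of changes from $u$ to $v$. Doing so alters neither $\gamma^*$ nor the optimal cost among policies that change rates only at levels in a given set.

We bound costs with relative value functions, as in Proposition 2.1 and Lemma 5.3 of that paper. It is convenient to allow several functions for each rate. Consider a finite set of *nodes*, where each node $\nu$ has a rate $u(\nu)$ and a continuous, piecewise polynomial function $f_\nu$ on $[0,\Theta]$. Define

$$\Gamma f_\nu(x)=\tfrac{\sigma^2}{2}f_\nu''(x)+u(\nu)f_\nu'(x)+c(u(\nu))+hx$$

and the *reduced cost*

$$\mathrm{rc}(x,\nu,\nu')=K(u(\nu),u(\nu'))+f_{\nu'}(x)-f_\nu(x).$$

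**LEMMA 2.1.** *Given a policy, let $\nu_i$ be $\mathcal F_{T_i}$-measurable nodes with $u(\nu_i)=u_i$, and let $\nu(t)=\nu_i$ for $T_i\le t<T_{i+1}$. Then*

$$\begin{aligned}\mathcal C(T)={}&\int_0^T\Gamma f_{\nu(t)}(X(t))\,dt+\int_0^T\big(U+f'_{\nu(t)}(0)\big)dA(t)+\int_0^T\big(M-f'_{\nu(t)}(\Theta)\big)dR(t)\\&+\sum_{i\ge1:\,T_i\le T}\mathrm{rc}(X(T_i),\nu_{i-1},\nu_i)+\mathcal L(T)+Y(T),\end{aligned}$$

*where $\mathbb E[Y(T)]$ is bounded in $T$. The term $\mathcal L(T)$ is nonnegative if every jump of every $f_\nu'$ is upward. It is zero if, for each $i$, $X$ avoids the jump points of $f'_{\nu_i}$ during $(T_i,T_{i+1})$.*

PROOF. Apply the Meyer–Itô formula (Protter, 2004, Chapter IV, Theorem 70) to $f_{\nu_i}(X)$ between consecutive changes, sum the results and add $\mathcal C(T)$ to both sides. The term $\mathcal L$ collects the local times at the jump points, each multiplied by half the jump. The remainder is

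$$Y(T)=f_{\nu_0}(X(0))-f_{\nu(T)}(X(T))+\sigma\int_0^Tf'_{\nu(t)}(X(t))\,dB(t),$$

a bounded term plus a martingale. □

## 3. Main results.

For $\theta>0$, call an instance *$\theta$-proportional* if

- $\sigma=\Theta=h=U=M=1$, $c\equiv0$ and $\Lambda\subset[-1,1]\setminus\{0\}$;
- $K$ satisfies the triangle inequality;
- for some $K_0>0$ we have $K_0|u-v|\le K(u,v)\le(1+\theta)K_0|u-v|$ for all $u,v\in\Lambda$.

In the *gap problem* we are given an instance and rationals $a<b$ such that $\gamma^*\le a$ or $\gamma^*\ge b$, and must decide which holds.

**THEOREM 3.1.** *The gap problem is PSPACE-complete. More precisely:*

*(a) Given any instance and a rational $\epsilon>0$, one can compute $\gamma^*$ to within $\epsilon$ in space polynomial in the binary length of the instance and of $\epsilon$.*

*(b) For each fixed $\theta>0$, the gap problem for $\theta$-proportional instances is PSPACE-hard under polynomial time many-one reductions.*

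The second theorem concerns the policies themselves.

**THEOREM 3.2.** *For each $\theta>0$ there is a constant $C$ with the following property. For every $n\ge1$ there are a $\theta$-proportional instance with $6n+4$ rates, each of whose numbers has at most $Cn$ bits, and $2^n$ disjoint open subintervals of $[0,1]$, such that if $I$ is any one of these intervals and $\Phi$ never changes the rate while $X\in I$, then*

$$\mathrm{AC}(\Phi)>\gamma^*+2^{-Cn}.$$

*Consequently, a control band policy within $2^{-Cn}$ of optimal has at least $2^{n-1}$ bands, and the $\mathcal S$-restricted problem comes within $2^{-Cn}$ of $\gamma^*$ only if $|\mathcal S|\ge2^n$.*

With $\epsilon=2^{-Cn}$ these instances have $O(\log(1/\epsilon))$ rates, yet every column generation scheme needs $\epsilon^{-1/C}$ points. The following corollary gives a conditional bound of the same kind for all algorithms. The exponential time hypothesis (Impagliazzo and Paturi, 2001) asserts that, for some $s>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $O(2^{sn})$.

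**COROLLARY 3.1.** *Fix $\theta>0$ and consider deterministic algorithms that compute $\gamma^*$ to within $\epsilon$ for $\theta$-proportional instances of length $L$. Unless P = PSPACE, none runs in time polynomial in $L$ and $\log(1/\epsilon)$. Under the exponential time hypothesis there is $\alpha>0$ such that none runs in time $L^{O(1)}\epsilon^{-\alpha}$.*

These are worst case results about many rates and high accuracy. In our instances the rates, the changeover costs and the gap $b-a$ are exponentially small, and we have not optimized the exponents. Some such feature is to be expected: by Lemma 7.1, linear programming computes $\gamma^*$ to within $\epsilon$ in time polynomial in $L$, $1/\epsilon$ and the magnitude of the normalized data. The theorems therefore do not conflict with the good performance reported for column generation with a few rates.

## 4. A system of tangent parabolas.

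We reduce from the problem of deciding whether a formula

$$Q_1z_1\,Q_2z_2\cdots Q_nz_n\;(\tau_1\vee\cdots\vee\tau_J)\tag{4.1}$$

is true. Here $z_k\in\{-1,+1\}$, each $Q_k$ is $\exists$ or $\forall$, and each term $\tau_j$ prescribes the values of some of the variables. This problem is PSPACE-complete (Stockmeyer and Meyer, 1973); the disjunctive form follows from the conjunctive form by negation. We take the terms to be distinct, so $1\le J\le3^n$.

To motivate the construction, think of a driftless Brownian motion with modes $s$ that have constant running costs $-\kappa_s/2$. On a band of mode $s$ the relative value function is a parabola with second derivative $\kappa_s$. At a changeover two such parabolas are tangent, once one is shifted by the changeover cost. We arrange exponentially many parabolas so that the required shift depends only on the two modes.

### 4.1. Modes and arcs.

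Table 1 lists the modes. Each has a *depth* and a *curvature*.

TABLE 1. *The modes*

| Mode | Range | Depth | Curvature $\kappa$ |
|---|---|---|---|
| $\mathsf L_0$ | | $1$ | $-1$ |
| $\mathsf S_k$ if $Q_k=\forall$; $\ \mathsf S_k^+,\mathsf S_k^-$ if $Q_k=\exists$ | $1\le k\le n$ | $k$ | $-2\cdot4^{-k}$ |
| $\mathsf L_k^+,\mathsf L_k^-$ | $1\le k\le n$ | $k+1$ | $-4^{-k}$ |
| $\mathsf A_k$ | $0\le k\le n$ | $k$ | $4^{-k}$ |
| $\mathsf B_k$ | $0\le k\le n$ | $k$ | $3\cdot4^{-k}$ |
| $\mathsf C_k^j$ | $1\le k\le n+1,\ 1\le j\le J$ | $k$ | $4^{-k}$ |

The number $m$ of modes is $O(nJ)$, and hence $2^{O(n)}$. Every curvature is a nonzero integer multiple of $4^{-n-1}$. We write $\mathsf C_0^j$ for $\mathsf A_0$. For $0\le k<n$ let $\mathcal N_k$ be the set of $\mathsf S$ modes with index $k+1$, and let $\mathcal N_n=\{\mathsf C_{n+1}^j:1\le j\le J\}$.

There is an *arc* from $\mathsf L_0$ to each mode in $\mathcal N_0$. The remaining arcs are given by the two exit columns of Table 2, where $k\ge1$ and an entry $\mathcal N_k$ stands for one arc to each mode of that set. The numbers in the table are explained in Lemma 4.1. Curvature increases strictly along every arc, and no arc leaves $\mathsf A_0$ or $\mathsf B_0$.

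TABLE 2. *The arcs, with exit and entry positions*

| Mode | First exit | Entry | Second exit |
|---|---|---|---|
| $\mathsf S_k$ | $\mathsf L_k^+$ at $-3/16$ | $0$ | $\mathsf L_k^-$ at $3/16$ |
| $\mathsf S_k^+$ | $\mathsf L_k^+$ at $-3/16$ | $0$ | $\mathsf A_{k-1}$ at $2/3$ |
| $\mathsf S_k^-$ | $\mathsf B_{k-1}$ at $-2/7$ | $0$ | $\mathsf L_k^-$ at $3/16$ |
| $\mathsf L_k^+$ | $\mathsf B_{k-1}$ at $-61/208$ | $-3/16$ | $\mathcal N_k$ at $1/16$ |
| $\mathsf L_k^-$ | $\mathcal N_k$ at $-1/16$ | $3/16$ | $\mathsf A_{k-1}$ at $61/80$ |
| $\mathsf A_k$ | $\mathsf B_{k-1}$ at $-4/11$ | in $[-5/16,5/16]$ | $\mathsf A_{k-1}$ at $4/3$ |
| $\mathsf B_k$ | $\mathsf B_{k-1}$ at $-4/9$ | in $[-5/16,5/16]$ | $\mathsf A_{k-1}$ at $4$ |
| $\mathsf C_k^j$ | $\mathsf B_{k-1}$ at $-4/11$ | $7z_k/48$, or $0$ if $k=n+1$ | $\mathsf C_{k-1}^j$ at $4/3$ |

The $\mathsf S$ and $\mathsf L$ modes will write $z_1,\dots,z_n$ into the position of the process. The $\mathsf C^j$ modes read these digits in reverse order and compare them with $\tau_j$. The $\mathsf A$ and $\mathsf B$ modes take over when the noise interrupts either task.

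### 4.2. Nodes and parabolas.

A *node* $\nu$ is a mode $s$, of depth $d$ say, together with signs $z_1,\dots,z_{d-1}$. The string is empty if $d\le1$, and for $s=\mathsf L_k^\pm$ we require $z_k=\pm1$. The node of $\mathsf L_0$ is the *root*, the nodes of $\mathsf A_0$ and $\mathsf B_0$ are *terminal*, and all other nodes are *inner*.

If $(s,t)$ is an arc, the *successor* $\nu t$ is the node of mode $t$ whose string is obtained from that of $\nu$ as follows. We append $\pm1$ when $t=\mathsf L_k^\pm$, and otherwise keep the prefix of the appropriate length.

The string of a node determines points $y_0,\dots,y_d$ through

$$y_0=0,\qquad y_k=y_{k-1}+\Delta_k,\qquad\Delta_1=1,\qquad\Delta_{k+1}=z_k\Delta_k/16 .$$

Thus $|\Delta_k|=16^{1-k}$, and $|y_k-1|\le1/15$ for $k\ge1$. Define

$$P_\nu(y)=\frac{\kappa_s}{2}(y-y_d)^2+\sum_{i=0}^{d-1}4^{-i}\big[(y-y_i)^2-(y-y_{i+1})^2\big]=\frac{\kappa_s}{2}y^2+\ell_\nu(y),\tag{4.2}$$

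where $\ell_\nu$ is affine. For an inner node whose mode has index $k$, the *position* of a point $y$ is $q=(y-y_k)/\Delta_k$.

**LEMMA 4.1.** *(i) For each arc $(s,t)$ there is a rational $\hat K(s,t)=O(1)$, computable in polynomial time, such that for every node $\nu$ of mode $s$*

$$\hat K(s,t)+P_{\nu t}(y)-P_\nu(y)=\tfrac12(\kappa_t-\kappa_s)\big(y-\xi(\nu,t)\big)^2\quad\text{for all }y.\tag{4.3}$$

*The point $\xi(\nu,t)$ lies in $[1/2,5]$. It equals $1$ for the root, and otherwise has the exit position shown in Table 2.*

*(ii) Call $\xi(\nu,t)$ an exit point of $\nu$ and an entry point of $\nu t$. Each entry point of an inner node has the position shown in Table 2, where $z_k$ is taken from the predecessor's string. It is a convex combination of the node's two exit points, with both weights at least $1/40$.*

*(iii) For terminal nodes $\ell_\nu=0$, and for the root $\ell_\nu(y)=3y-3/2$. For all nonterminal nodes $1\le\ell_\nu'\le4$ and $\ell_\nu(0)=O(1)$.*

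PROOF. (i) The root and its successors have the same depth and string, so (4.3) holds for them with $\hat K=0$ and $\xi=1$.

Now consider an inner node with index $k$ and its successors. The points $y_{k-1},y_k,y_{k+1}$ have positions $-1,0,z_k/16$. From each parabola subtract the common function $\sum_{i<k}4^{-i}[(y-y_i)^2-(y-y_{i+1})^2]$, and divide by $4^{-k}\Delta_k^2/2$. In terms of the position $q$ the results are

$$\begin{array}{ll}
\mathsf S_k,\mathsf S_k^\pm:\ -2q^2,&\mathsf L_k^\pm:\ -q^2\pm\frac38q-\frac3{256},\\[2pt]
\mathsf A_k,\mathsf C_k^j:\ q^2,&\mathsf A_{k-1},\mathsf C^j_{k-1}:\ 4q^2-8q-4,\\[2pt]
\mathsf B_k:\ 3q^2,&\mathsf B_{k-1}:\ 12q^2+8q+4 .
\end{array}$$

A successor of $\mathsf L_k^\pm$ with mode $t\in\mathcal N_k$ gives the polynomial for $\mathsf L_k^\pm$ plus $(4^k\kappa_t+1)(q\mp\frac1{16})^2$.

For each arc, the polynomial of the head minus that of the tail is a strictly convex quadratic whose minimizer is the listed position. For example, $(\mathsf L_k^+,\mathsf B_{k-1})$ gives $13q^2+\frac{61}8q$ plus a constant, with minimizer $-61/208$. Neither this quadratic nor the factor $4^{-k}\Delta_k^2/2$ depends on the string. So (4.3) holds with $\hat K(s,t)$ equal to minus the factor times the minimum of the quadratic.

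All exit positions lie in $[-4/9,4]$. Hence $\xi\in[5/9,5]$ when $k=1$, and $|\xi-1|\le1/15+1/4$ when $k\ge2$.

(ii) A node whose mode is in $\mathcal N_{k-1}$ is entered at $y_k$, which has position $0$. The entry positions of $\mathsf L_k^\pm$ are exit positions of $\mathsf S$ modes with the same index. The remaining inner nodes with index $k$ are entered from nodes with index $k+1$. Position $q$ for index $k+1$ is position $z_k(1+q)/16$ for index $k$. This lies in $[-5/16,5/16]$ when $q\in[-4/9,4]$, and equals $7z_k/48$ when $q=4/3$.

The weights can now be read from Table 2. The smallest possibilities are $(4/11-5/16)/(4/11+4/3)$ and $(4/9-5/16)/(4/9+4)$, and both exceed $1/40$.

(iii) For $d\ge1$ we have $\ell_\nu'=-\kappa_sy_d+2\sum_{i<d}4^{-i}\Delta_{i+1}$. The second term is within $2/63$ of $2$, while $-1\le\kappa_s\le3/4$ and $0<y_d\le16/15$. This gives the bounds on $\ell'_\nu$. The other claims are immediate from (4.2). □

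## 5. Penalties and quantified formulas.

A *penalty* $\pi$ assigns a number $\pi(\nu,t)$ to each inner node $\nu$ and each arc $(s,t)$ leaving its mode. Arcs leaving the root have penalty zero.

Given $\pi$, we define affine functions $W_\nu$. Let $W_\nu=0$ for the root and the terminal nodes. For inner nodes, taken in order of decreasing curvature, let $W_\nu$ be the affine function whose value at each of the two exit points $\xi$ is

$$W_\nu(\xi)=\min_{t:\ \xi(\nu,t)=\xi}\big\{\pi(\nu,t)+W_{\nu t}(\xi)\big\}.\tag{5.1}$$

The *value* of $\pi$ is $\mathrm{val}(\pi)=\min_{t\in\mathcal N_0}W_{\nu t}(1)$, where $\nu$ is the root. It is the least expected penalty paid by a driftless Brownian motion that must take an arc whenever it reaches an exit point.

We use two kinds of penalty.

The *formula penalty* depends only on the arc, and we write it as $\pi^F(s,t)$. If $\tau_j$ prescribes $z_k=\zeta$, then the arc leaving $\mathsf C_k^j$ at position $q$ has penalty $1-\frac{48}{7}\zeta q$. All other arcs have penalty zero. Note that $|\pi^F|\le11$.

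For $z\in\{-1,+1\}^n$, the *leaf penalty* $\pi^z(\nu,t)$ equals $1$ if $\nu$ is the $\mathsf L_n$ node with string $z$ and $t\in\mathcal N_n$. It equals zero otherwise.

Let $\omega=40^{-3n}$.

**LEMMA 5.1.** *(i) If (4.1) is true then $\mathrm{val}(\pi^F)=0$. If it is false then $\mathrm{val}(\pi^F)\ge\omega$.*

*(ii) If all quantifiers are universal then $\mathrm{val}(\pi^z)\ge\omega$ for every $z$.*

*(iii) For either kind of penalty the coefficients of all the $W_\nu$ are bounded by $2^{O(n)}$.*

PROOF. By Lemma 4.1(ii), the value of $W_\nu$ at an entry point is an average of its two exit values, with weights at least $1/40$. For both kinds of penalty $W_\nu=0$ at all $\mathsf A$ and $\mathsf B$ nodes.

(i) Fix $z\in\{-1,+1\}^n$ and $j$. Follow the successors $\mathsf C_{n+1}^j,\dots,\mathsf C_1^j,\mathsf A_0$ from the $\mathsf L_n$ node with string $z$. Let $e_k$ be the value of $W$ on entering the node with index $k$, so that $e_0=0$.

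If $\tau_j$ prescribes the value $\zeta$ for the $k$th variable, the penalty at $\mathsf C_k^j$ is an affine function of the exit position. Its average is therefore its value at the entry position $7z_k/48$, which is $1-\zeta z_k$. Hence

$$e_k=2\cdot1_{\{z_k\text{ violates }\tau_j\}}+p_ke_{k-1},\qquad 1/40\le p_k\le1,$$

with no indicator when $k=n+1$. So $e_{n+1}=0$ if $z$ satisfies $\tau_j$, and $e_{n+1}\ge40^{-n}$ otherwise.

For $0\le k\le n$ let $E_k(z_1,\dots,z_k)$ be the least value of $W$ at $y_{k+1}$ among the nodes with this string and with mode in $\mathcal N_k$. We have shown that $E_n(z)=0$ if $z$ satisfies some term, and that $E_n(z)\ge40^{-n}$ otherwise.

Write $E_k^\pm=E_k(z_1,\dots,z_{k-1},\pm1)$. Passing through the $\mathsf S$ and $\mathsf L$ rows of Table 2 gives

$$E_{k-1}=\begin{cases}p^+E_k^++p^-E_k^-&\text{if }Q_k=\forall,\\ \min\{p^+E_k^+,\ p^-E_k^-\}&\text{if }Q_k=\exists,\end{cases}\tag{5.2}$$

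with $p^\pm\ge40^{-2}$. By backward induction, $E_k=0$ if the formula with $z_1,\dots,z_k$ fixed is true, and $E_k\ge40^{-n-2(n-k)}$ if it is false. Since $E_0=\mathrm{val}(\pi^F)$, this proves (i).

(ii) Now $W$ vanishes at the $\mathsf C$ nodes, and (5.2) holds with $E_n$ replaced by the indicator of the string $z$. Therefore $E_0\ge40^{-2n}$.

(iii) A path of arcs has length $O(n)$ and the penalties are bounded, so by induction all exit values are $O(n)$. The two exit points of an inner node lie in $[1/2,5]$ and are at least $16^{-n}/3$ apart. □

## 6. Relative value functions.

We now place the system of §4 in a short interval next to the lower boundary of a drift control problem, and close it into a cycle by returning from the terminal nodes to the root at a high workload.

### 6.1. The instance.

Let $\sigma=\Theta=h=U=M=1$ and $c\equiv0$, and define

$$G(x)=\frac{x^2}2-\frac{x^3}2+\frac{x^4}{12}.$$

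Direct calculation gives, for $0\le x\le1$,

$$G''(0)=1,\quad G''(1)=-1,\quad-\tfrac12G'''(x)+x=\tfrac32,\quad G'(0)=0,\quad G'(1)=-\tfrac16,\tag{6.1}$$

$$\frac{x^2}{12}\le G(x)\le\frac{x^2}2,\qquad\Big|G(x)-\frac{x^2}2\Big|\le\frac{x^3}2.\tag{6.2}$$

By (6.1), $-G'$ is the relative value function of the process with no drift.

Choose the scales

$$\eta=2^{-C_0n},\qquad w=\eta^6,\qquad\delta=\eta^{16}=\eta^4w^2,$$

where $C_0$ is a large integer depending only on $\theta$. In the estimates below the constants hidden in $O(\cdot)$ and $2^{O(n)}$ do not depend on $C_0$. Any quantity of the form $2^{O(n)}\eta$ is therefore as small as we wish, and we use this without further comment.

Number the modes $i(s)=1,\dots,m$ and give mode $s$ the drift rate

$$u_s=\tfrac12\delta\tilde\kappa_s,\qquad\text{where }\tilde\kappa_s=\kappa_s+i(s)\eta^4 .$$

The numbers $\tilde\kappa_s$ are nonzero and any two differ by at least $\eta^4$. So modes and rates correspond one to one.

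Let $g$ be a dyadic rational within $w$ of $\frac12\max_{[0,1]}G$, and let $\gamma_1=\tilde\kappa_{\mathsf L_0}/12-3w/2$. For a node $\nu$ of mode $s$ define

$$F_\nu(x)=\tilde\kappa_s\big(G(x)-g\big)+w^2\ell_\nu(x/w)+\gamma_1x^2 .$$

For $s\in\{\mathsf A_0,\mathsf B_0\}$ let $Z_s$ be the maximum over $[0,1]$ of

$$F_s(x)-F_{\mathsf L_0}(x)=(\tilde\kappa_s-\tilde\kappa_{\mathsf L_0})\big(G(x)-g\big)-3wx+\tfrac32w^2,\tag{6.3}$$

and let $x_s$ be a maximizer. Since $G\le1/32$ on $[0,1/4]$ and $G(1)=1/12$, we have $x_s>1/4$. Let $\hat Z_s$ be a dyadic rational in $[Z_s,Z_s+\eta^3w^2]$.

For $s\ne t$ define

$$\frac{K(u_s,u_t)}{\delta}=\begin{cases}(\tilde\kappa_t-\tilde\kappa_s)g+w^2\big(\hat K(s,t)+\eta^2\pi^F(s,t)+\eta^3\big)&\text{if }(s,t)\text{ is an arc},\\ \hat Z_s&\text{if }s\in\{\mathsf A_0,\mathsf B_0\}\text{ and }t=\mathsf L_0,\\ |\tilde\kappa_t-\tilde\kappa_s|\,g+\eta^5&\text{otherwise.}\end{cases}\tag{6.4}$$

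**LEMMA 6.1.** *After $K$ is replaced by its closure, this instance is $\theta$-proportional. It can be constructed from (4.1) in polynomial time, with $O(C_0n)$ bits for each number.*

PROOF. By (6.3), $Z_s=(\tilde\kappa_s-\tilde\kappa_{\mathsf L_0})g+O(w)$. So in all three cases the right side of (6.4) is $|\tilde\kappa_t-\tilde\kappa_s|g+O(\eta^5)$. Since $|\tilde\kappa_t-\tilde\kappa_s|\ge\eta^4$ and $g\ge1/25$,

$$K(u_s,u_t)=2g\,|u_s-u_t|\,(1+O(\eta)).$$

This gives the required bounds for a suitable $K_0$. They pass to the closure because $K_0|u-v|$ satisfies the triangle inequality.

The numbers $g$ and $\hat Z_s$ approximate maxima of rational quartics to $O(C_0n)$ bits, which takes polynomial time. All the entries of (6.4) have a common denominator of $O(C_0n)$ bits, and the closure is a shortest path computation on $m$ vertices. The nodes are used only in the analysis and are never listed. □

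By Observation 1 we may analyze the costs (6.4) themselves rather than their closure.

### 6.2. Reduced costs.

Let $\{W_\nu\}$ be the functions of §5 for either kind of penalty, and let $0\le\lambda\le\eta^2w^2$. Put $H_\nu(x)=(1-x)^2+1$ for the root and $H_\nu(x)=x^2$ for every other node. Our relative value functions are

$$f_\nu(x)=-G'(x)+\delta\big(F_\nu(x)+\eta^2w^2W_\nu(x/w)+\lambda H_\nu(x)\big).\tag{6.5}$$

The term in $\lambda$ will convert a penalty per cycle into a cost per unit time. Let $\gamma^\circ=3/2+\delta\gamma_1$. For a node $\nu$ of mode $s$ and an arc $(s,t)$, write $\xi=\xi(\nu,t)$ and

$$b(\nu,t)=\pi^F(s,t)+W_{\nu t}(\xi)-W_\nu(\xi).$$

**LEMMA 6.2.** *The functions (6.5) have the following properties.*

*(i) $\Gamma f_\nu=\gamma^\circ+\delta\lambda+O(\delta^2)$ on $[0,1]$.*

*(ii) $f_\nu'(0)\ge-U$, with equality at terminal nodes, and $f_\nu'(1)\le M$, with equality at the root.*

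*(iii) If $(s,t)$ is an arc and $\nu$ has mode $s$, then for $0\le y\le1/w$*

$$\mathrm{rc}(wy,\nu,\nu t)=\delta w^2\rho(y)-2\delta\lambda(1-wy)\,1_{\{\nu\text{ is the root}\}},$$

*where*

$$\rho(y)\ge\eta^2b(\nu,t)+\frac{4^{-n-1}}{80}(y-\xi)^2\qquad\text{and}\qquad\rho(\xi)\le\eta^2b(\nu,t)+2\eta^3 .$$

*(iv) If $s\ne t$ and $(s,t)$ is not an arc, then $\mathrm{rc}(x,\nu,\nu')\ge0$ for all $x$ and all nodes $\nu,\nu'$ of modes $s,t$. If $\lambda=0$ and $s\in\{\mathsf A_0,\mathsf B_0\}$, the change from $s$ to the root at $x_s$ has reduced cost at most $\delta w^2\eta^3$.*

PROOF. (i) By Lemmas 4.1(iii) and 5.1(iii), $f_\nu'=-G''+O(\delta)$. Also $f_\nu''=-G'''+\delta(\tilde\kappa_sG''+2\gamma_1+2\lambda)$. Since $u_s=\delta\tilde\kappa_s/2$, the terms in $G''$ cancel in $\Gamma f_\nu$, and (6.1) gives the claim.

(ii) At the lower boundary,

$$\big(f_\nu'(0)+1\big)/\delta=w\ell_\nu'+\eta^2wW_\nu'+\lambda H_\nu'(0).$$

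This is zero at terminal nodes. At other nodes it is at least $w-2^{O(n)}\eta^2w>0$. At the upper boundary, by the choice of $\gamma_1$,

$$\big(f_\nu'(1)-1\big)/\delta=-\tfrac16(\tilde\kappa_s-\tilde\kappa_{\mathsf L_0})+w(\ell_\nu'-3)+\eta^2wW_\nu'+\lambda H_\nu'(1).$$

This is zero at the root. At other nodes it is negative, because $\kappa_s-\kappa_{\mathsf L_0}\ge1/2$.

(iii) Write $\kappa=\kappa_t-\kappa_s\ge4^{-n-1}$ and $\tilde\kappa=\tilde\kappa_t-\tilde\kappa_s=\kappa+O(m\eta^4)$. By (4.3), (6.4) and (6.5), the stated identity holds with

$$\rho(y)=\Omega(y)+\eta^2\big(\pi^F(s,t)+W_{\nu t}(y)-W_\nu(y)\big)+\eta^3,\qquad\Omega(y)=\tilde\kappa\,\frac{G(wy)}{w^2}+\kappa\Big(\frac{\xi^2}2-\xi y\Big).$$

For $y\le100$, (6.2) gives $\Omega(y)=\frac\kappa2(y-\xi)^2+O(m\eta^4)$. Taking $y=\xi$ proves the upper bound on $\rho(\xi)$.

For $100\le y\le1/w$ we use (6.2), $\tilde\kappa\ge\frac{12}{13}\kappa$ and $0<\xi\le5$ to get

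$$\Omega(y)\ge\kappa\Big(\frac{y^2}{13}-5y\Big)\ge\frac{\kappa}{40}y^2\ge\frac\kappa{40}(y-\xi)^2 .$$

Thus for all $0\le y\le1/w$,

$$\rho(y)\ge\frac\kappa{40}(y-\xi)^2+\eta^2b(\nu,t)-2^{O(n)}\eta^2|y-\xi|+\eta^3-O(m\eta^4).$$

Completing the square shows that $\frac\kappa{80}(y-\xi)^2-2^{O(n)}\eta^2|y-\xi|\ge-2^{O(n)}\eta^4$. The term $\eta^3$ absorbs the errors of order $\eta^4$, and the lower bound follows.

(iv) For a change from a terminal node $s$ to the root,

$$\mathrm{rc}/\delta=\hat Z_s-\big(F_s(x)-F_{\mathsf L_0}(x)\big)+2\lambda(1-x),$$

and both claims follow from the definition of $\hat Z_s$. In the last case of (6.4) we have $|G-g|\le g+2w$, and the terms of (6.5) involving $\ell$, $W$ and $H$ are $O(\delta w)$. Hence $\mathrm{rc}/\delta\ge\eta^5-O(w)>0$. □

### 6.3. Bounds on the average cost.

Let $\epsilon_n=\delta w^2\eta^2\omega/8=\eta^{30}\omega/8$. Both $\delta^2$ and $n\delta w^2\eta^3$ are at most $2^{O(n)}\eta\,\epsilon_n$, and so are negligible compared with $\epsilon_n$. The functions (6.5) are polynomials, so $\mathcal L=0$ whenever we apply Lemma 2.1 to them.

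**LEMMA 6.3.** *If (4.1) is true, then $\gamma^*\le\gamma^\circ+\epsilon_n$.*

PROOF. Take $W$ from the formula penalty and let $\lambda=0$. Consider the policy that moves to $\mathsf A_0$ at time zero, if it is not already there, and then acts as follows.

- At a terminal node $s$, it waits until $X\ge x_s$ and moves to the root.
- At the root, it waits until $X=w$ and takes an arc attaining $\mathrm{val}(\pi^F)$.
- At an inner node, it waits until $X/w$ reaches one of the two exit points and takes an arc attaining the minimum in (5.1).

By Lemma 4.1, each inner node is entered strictly between its exit points, so $X$ stays in $[w/2,5w]$ while at inner nodes. Thus $A$ increases only at terminal nodes and $R$ increases only at the root. By Lemma 6.2(ii), both boundary integrals in Lemma 2.1 vanish.

Every arc taken has $b(\nu,t)=0$. At inner nodes this follows from (5.1), and at the root from Lemma 5.1(i). By Lemma 6.2(iii) and (iv), every change after time zero has reduced cost at most $2\delta w^2\eta^3$.

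A cycle from the root back to the root has at most $3n+3$ changes. It includes a passage of $X$ from $1/4$ to $1/8$ at the rate of the root. The durations of these passages are independent and identically distributed. Their mean is bounded below by an absolute constant, since the rate is at most $1$ in absolute value. By the elementary renewal theorem, the long-run expected number of changes per unit time is $O(n)$.

Lemmas 2.1 and 6.2(i) now give

$$\mathrm{AC}\le\gamma^\circ+O(\delta^2)+O(n\delta w^2\eta^3)\le\gamma^\circ+\epsilon_n.\qquad\square$$

For the lower bounds we attach nodes to an arbitrary policy. Start at any node of the initial mode. When the policy changes along an arc, move to the successor. When it makes any other change, move to some fixed node of the new mode.

Take $\lambda=\eta^2w^2\omega/2$, so that $\delta\lambda=4\epsilon_n$. If every change the policy makes has nonnegative reduced cost, then Lemma 2.1 and Lemma 6.2(i) and (ii) give

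$$\mathrm{AC}(\Phi)\ge\gamma^\circ+4\epsilon_n-O(\delta^2)\ge\gamma^\circ+3\epsilon_n.\tag{6.6}$$

By Lemma 6.2(iv), only changes along arcs need to be checked.

PROOF OF THEOREM 3.1(b). Suppose (4.1) is false, and take $W$ from the formula penalty. At inner nodes $b(\nu,t)\ge0$ by (5.1), so the reduced costs are nonnegative by Lemma 6.2(iii). At the root $b(\nu,t)\ge\mathrm{val}(\pi^F)\ge\omega$, so the reduced costs are at least $\delta w^2\eta^2\omega-2\delta\lambda=0$. Hence (6.6) holds for every policy.

Together with Lemma 6.3, this shows that $\gamma^*\le\gamma^\circ+\epsilon_n$ if (4.1) is true and $\gamma^*\ge\gamma^\circ+3\epsilon_n$ if it is false. The instance is computable in polynomial time by Lemma 6.1, and so are the two thresholds. □

PROOF OF THEOREM 3.2. Let all quantifiers be universal, let $J=1$, and let $\tau_1$ prescribe nothing. The formula is true, $\pi^F=0$, and Table 1 has $6n+4$ modes. By Lemma 6.3, $\gamma^*\le\gamma^\circ+\epsilon_n$.

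For $z\in\{-1,+1\}^n$ let

$$I(z)=\{wy:\ |y-y_{n+1}(z)|<16^{-n}\}.$$

If $z$ and $z'$ first differ in place $k$, then

$$|y_{n+1}(z)-y_{n+1}(z')|\ge2\Big(16^{-k}-\sum_{i=k+1}^n16^{-i}\Big)\ge2\cdot16^{-n}.$$

So the $2^n$ intervals are disjoint.

Suppose $\Phi$ never changes the rate while $X\in I(z)$, and take $W$ from the leaf penalty $\pi^z$. At the root $b(\nu,t)\ge\omega$ by Lemma 5.1(ii). At inner nodes $b(\nu,t)\ge-\pi^z(\nu,t)$ by (5.1). As in the previous proof, all reduced costs are nonnegative, except possibly for the one pair $(\nu,t)$ with $\pi^z(\nu,t)=1$.

That pair has $\xi=y_{n+1}(z)$, so $\Phi$ uses it only when $|y-\xi|\ge16^{-n}$. At such points Lemma 6.2(iii) gives

$$\rho(y)\ge-\eta^2+4^{-n-1}16^{-2n}/80\ge0 .$$

Therefore (6.6) applies and $\mathrm{AC}(\Phi)\ge\gamma^*+2\epsilon_n$. Choose $C$ so that $\epsilon_n\ge2^{-Cn}$ and $Cn$ bounds the bit lengths in Lemma 6.1.

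A set $\mathcal S$ that attains accuracy $2^{-Cn}$ must then meet every $I(z)$. The same holds for the set of endpoints of a control band policy of that accuracy, and each band has two endpoints. □

PROOF OF COROLLARY 3.1. Computing $\gamma^*$ to within $\epsilon_n/2$ decides (4.1), which proves the first claim. For the second, a 3-CNF formula in $n$ variables is unsatisfiable exactly when the universal closure of its negation is true. That closure has the form (4.1) with $J=O(n^3)$. The resulting instance has length $n^{O(1)}$, and $\epsilon_n\ge2^{-Cn}$. An algorithm with running time $L^{O(1)}\epsilon^{-\alpha}$ would thus decide satisfiability in time $n^{O(1)}2^{\alpha Cn}$, which contradicts the hypothesis for small $\alpha$. □

## 7. A controlled random walk and its solution in polynomial space.

We now prove Theorem 3.1(a). We approximate the problem by a controlled random walk of the kind used by Kushner and Dupuis (2001), on an exponentially fine grid. We then evaluate the walk's optimal cost without storing the grid.

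### 7.1. The approximation.

Rescaling space by $\Theta$ and time by $\Theta^2/\sigma^2$ keeps the data rational and makes $\sigma=\Theta=1$. By Observation 1 we may assume that $K$ satisfies the triangle inequality. Let

$$\psi(x)=-Ux+\tfrac12(U+M)x^2,\qquad r(x,u)=\tfrac12\psi''(x)+u\psi'(x)+c(u)+hx .$$

The function $r$ is affine in $x$. After adding a constant to $c$ we may assume $r\ge0$ on $[0,1]$. Let $D\ge2$ be an integer bounding $r$, every $|u|$, and $K(u,v)$ and $1/K(u,v)$ for all $u\neq v$. We can take $\log D$ polynomial in the length of the instance.

Lemma 2.1 with every $f_\nu=\psi$ shows that $\mathbb E[\mathcal C(T)]$ equals the expected integral of $r$ plus the expected changeover cost, up to a bounded term. In particular $0\le\gamma^*\le D$, and the average changeover cost of a policy is at most its average cost.

Fix an integer $N\ge2D$ and let $x_i=(i-\frac12)/N$ and $p_v=\frac12(1+v/N)$. The walk has states $(i,u)$ with $1\le i\le N$. In state $(i,u)$ the controller picks a rate $v$ and pays $K(u,v)+r(x_i,v)/N^2$. The state then becomes $(i+1,v)$ with probability $p_v$ and $(i-1,v)$ otherwise, except that the level is unchanged if it would leave $\{1,\dots,N\}$.

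This finite Markov decision process is communicating. Its average cost optimality equation therefore has a solution with constant gain (Puterman, 2005, Chapters 8 and 9). Writing the gain as $\gamma_N/N^2$, we have $0\le\gamma_N\le D$ and

$$\begin{aligned}V_i(u)&=\min_v\{K(u,v)+\bar V_i(v)\},\\ \bar V_i(v)&=\frac{r(x_i,v)-\gamma_N}{N^2}+p_vV_{i+1}(v)+(1-p_v)V_{i-1}(v),\end{aligned}\tag{7.1}$$

where $V_0=V_1$ and $V_{N+1}=V_N$. The triangle inequality gives

$$V_i(u)\le K(u,v)+V_i(v).\tag{7.2}$$

**LEMMA 7.1.** *We have $\max V-\min V\le3D$ and, for every initial state, $|\gamma^*-\gamma_N|=O(D^4/N)$.*

PROOF. While the walk uses nonnegative rates and is below level $N$, the function $i(i-1)$ of its level increases by at least $1$ per step in expectation. So it reaches any higher level in at most $N^2$ expected steps. By symmetry the same holds for nonpositive rates and lower levels.

We bound $V_i(u)-V_j(u')$ for $i\le j$; the case $i\ge j$ is symmetric. If some rate $v$ is nonnegative, use it from $(i,u)$ until the level is $j$. Then (7.1) and (7.2) give

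$$V_i(u)\le K(u,v)+D+V_j(v)\le3D+V_j(u').$$

If all rates are negative, follow the minimizers in (7.1) from $(j,u')$ until the level is $i$. This gives $V_j(u')\ge-D+\min_vV_i(v)\ge V_i(u)-2D$. The first claim follows.

Fix $u$ and let $d_i=N(V_{i+1}(u)-V_i(u))$, so that $d_0=d_N=0$. For $1\le i\le N$,

$$0\le2N\big(\bar V_i(u)-V_i(u)\big)=d_i-d_{i-1}+u\big(V_{i+1}(u)-V_{i-1}(u)\big)+\frac{2\big(r(x_i,u)-\gamma_N\big)}N.\tag{7.3}$$

Sum (7.3) over the indices up to $i$, and separately over those above $i$. The sums telescope and give $|d_i|\le6D^2+2D$.

For $0\le i\le N$ define $\phi_u$ on $[x_i,x_{i+1}]$ to be the quadratic with end values $V_i(u)$ and $V_{i+1}(u)$ and second derivative

$$2\big(\gamma_N-r(i/N,u)-ud_i\big)=O(D^3).$$

Use one node for each rate, with $f_u=\psi+\phi_u$ on $[0,1]$. The derivative of $\phi_u$ at the midpoint $i/N$ is $d_i$. So on this cell $\phi_u'=d_i+O(D^3/N)=O(D^2)$, and it follows that

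$$f_u'(0)=-U,\qquad f_u'(1)=M,\qquad\Gamma f_u=\gamma_N+O(D^4/N).$$

Because $r$ is affine in $x$, the jump of $f_u'$ at $x_i$ is exactly the nonnegative quantity in (7.3).

By (7.2), reduced costs are nonnegative at the grid points. At other points they are at least $-O(D^2/N)$, and hence at least $-O(D^3/N)K(u,v)$. For every policy, Lemma 2.1 now gives

$$\big(1+O(D^3/N)\big)\mathrm{AC}(\Phi)\ge\gamma_N-O(D^4/N).$$

Since $\gamma^*\le D$, we obtain $\gamma^*\ge\gamma_N-O(D^4/N)$.

For the reverse bound, keep the rate $u$ until $X$ reaches a point $x_i$ with $\bar V_i(u)>V_i(u)$, and then change to a minimizer $v$ in (7.1). At such a change

$$V_i(u)=K(u,v)+\bar V_i(v)\ge K(u,v)+V_i(v)\ge V_i(u).$$

So the reduced cost is zero and $\bar V_i(v)=V_i(v)$. The next change therefore occurs at a different grid point, and $T_i\to\infty$. Between changes $X$ avoids the jump points of the current $f_u'$. Lemma 2.1 gives $\mathrm{AC}\le\gamma_N+O(D^4/N)$. □

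The number $\gamma_N$ is the value of a linear program with $O(N|\Lambda|^2)$ variables, which justifies the remark at the end of §3.

### 7.2. Recursive evaluation.

We combine the alternating method of Schwarz on overlapping intervals (see Lions, 1988) with recursive halving in the manner of Savitch (1970).

PROOF OF THEOREM 3.1(a). Let $\beta=1-N^{-3}$. For $1\le i\le N$ and $a,b\in\mathbb R^\Lambda$ define

$$\mathcal T_i(a,b)(u)=\min_v\Big\{K(u,v)+\frac{r(x_i,v)}{N^2}+\beta\big[(1-p_v)a(v)+p_vb(v)\big]\Big\}.$$

These maps are monotone and $\beta$-Lipschitz in the maximum norm. They send pairs from the box $\mathcal B=[0,DN]^\Lambda$ into $\mathcal B$. So the system

$$\tilde V_i=\mathcal T_i(\tilde V_{i-1},\tilde V_{i+1}),\tag{7.4}$$

with $\tilde V_0=\tilde V_1$ and $\tilde V_{N+1}=\tilde V_N$, has a unique solution, and each $\tilde V_i$ lies in $\mathcal B$.

Normalize $V$ so that $0\le V\le3D$. By (7.1), $V+N\gamma_N$ is a supersolution of (7.4) and $V-3D+N\gamma_N$ is a subsolution. Hence

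$$|\tilde V_1(u)/N-\gamma_N|\le3D/N.\tag{7.5}$$

We remove the boundaries by reflection. Set $\mathcal T_{1-i}(a,b)=\mathcal T_i(b,a)$ and $\tilde V_{1-i}=\tilde V_i$ for $1\le i\le N$, and extend both with period $2N$. Then (7.4) holds for every integer $i$.

For $a,b\in\mathcal B$, consider the equations (7.4) at the indices $j$ with $|j-i|<2^k$, with the values $a$ and $b$ prescribed at $i-2^k$ and $i+2^k$. Let $\mathcal M_k(i;a,b)\in\mathcal B$ be the value at $i$ of their unique solution. Thus $\mathcal M_0(i;\cdot,\cdot)=\mathcal T_i$. A change in the boundary data shrinks by a factor $\beta$ with each step inward, so $\mathcal M_k$ is $\beta^{2^k}$-Lipschitz in $(a,b)$.

Restrict the solution on an interval to its left half, its right half and its middle half. This shows that $\mathcal M_{k+1}(i;a,b)$ is the fixed point of the $\beta$-contraction

$$z\longmapsto\mathcal M_k\big(i;\ \mathcal M_k(i-2^k;a,z),\ \mathcal M_k(i+2^k;z,b)\big).\tag{7.6}$$

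Let $k^*=\lceil5\log_2N\rceil$ and $e_k=(3N^3)^{k-k^*}$. We compute $\mathcal M_k$ to within $e_k$ by recursion. For $k=0$, evaluate $\mathcal T_i$ exactly and round down to multiples of $e_0$. For $k+1$, start from $z=0$ and iterate (7.6) a total of $t=N^3\lceil\log_2(DN/e_0)\rceil$ times, using three recursive calls for each iteration.

Each iteration has error at most $2e_k$. The final error is therefore at most

$$\beta^tDN+\frac{2e_k}{1-\beta}\le e_0+2N^3e_k\le e_{k+1}.$$

Every vector passed or returned lies in $\mathcal B$ and has entries that are multiples of $e_0$.

Since $\tilde V_1=\mathcal M_{k^*}(1;\tilde V_{1-2^{k^*}},\tilde V_{1+2^{k^*}})$ and $\beta^{N^5}DN\le1$, the vector $\mathcal M_{k^*}(1;0,0)$ is within $1$ of $\tilde V_1$. As $e_{k^*}=1$, the recursion finds $\tilde V_1$ to within $2$. By (7.5) and Lemma 7.1, dividing any entry by $N$ gives $\gamma^*$ to within $O(D^4/N)$. This is at most $\epsilon$ when $N$ is a large enough constant multiple of $D^4\lceil1/\epsilon\rceil$.

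The recursion has depth $O(\log N)$. Each level stores an index, a counter and $O(|\Lambda|)$ numbers of $O(\log^2N)$ bits. The space used is $O(|\Lambda|\log^3N)$, plus the polynomial space needed for one evaluation of $\mathcal T_i$. □
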